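\documentclass{amsart}

\usepackage{amsthm,amsmath,amssymb}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\dd}{\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cals}{\mathcal{S}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Lin}{Lin}
\def\uh{\hat u}\def\vh{\hat v}\def\wh{\hat w}\def\xh{\hat x}\def\zh{\hat z}
\def\ub{\bar u}\def\vb{\bar v}\def\wb{\bar w}\def\xb{\bar x}\def\yb{\bar y}
\def\zb{\bar z}\def\pb{\bar p}\def\eb{\bar e}

\title[Shooting for partially control-affine problems]{A direct convergence proof for shooting in partially control-affine problems with coercive second variation}
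\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short, self-contained proof of the convergence theorem of Aronna and Machado: for partially control-affine problems with qualified endpoint equality constraints, coercivity of the second variation implies local quadratic convergence of the Gauss-Newton shooting algorithm. As in their work, the data have Lipschitz second derivatives, the nonlinear control is $C^1$ and the affine control is continuous. One integral identity yields both the Legendre-Clebsch conditions and the injectivity of the derivative of the shooting function. The controls must be eliminated by equations that are correct to first order near the extremal, as the original proof presupposes. The shortened formulas of Aronna and Machado have this property when the fields multiplying the affine controls commute and do not depend on the nonlinear control. In general two terms must be restored, and an example shows that convergence can fail otherwise.
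\end{abstract}

\maketitle

\section{Introduction}

This article deals with the local convergence of the shooting algorithm for optimal control problems with dynamics
\begin{equation}\label{dyn}
\dot x=f(x,u,v):=f_0(x,u)+\sum_{i=1}^m v_if_i(x,u),\quad\text{a.e. on }[0,T].
\end{equation}
Such systems are called \emph{partially control-affine}. The algorithm eliminates the controls from the first order conditions and solves the resulting overdetermined boundary value problem by the Gauss-Newton method. Aronna and Machado \cite[Theorem 6.3]{AM} state that it converges locally quadratically to any qualified extremal at which the second variation is coercive. Our purpose is to give a simpler proof, under the same hypotheses on the problem (Assumptions \ref{A1}--\ref{A3} below).

Shooting for singular arcs goes back to Maurer \cite{Mau}. Convergence under second order conditions was studied by Aronna, Bonnans and Martinon \cite{ABM} for totally affine systems, and their result was applied to state constraints in \cite{ABG}. Earlier versions of the partially affine theorem are in Aronna \cite{A11,A13}. The proofs in \cite{ABM,A11,AM} apply Goh's transform \cite{GohA} to the second variation, set up an auxiliary linear quadratic problem, and match its optimality system with the linearized shooting equations. To show that the controls can be eliminated, \cite{AM} also uses the sufficiency theorem and the necessary conditions of \cite{A18}, and a long computation with iterated Lie brackets.

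We use none of these steps. Our starting point is identity \eqref{green}, which expresses the untransformed second variation through the linearized stationarity conditions. On the kernel of the derivative of the shooting function its right-hand side is zero, and coercivity gives injectivity. On variations concentrated near one instant, it gives the Goh and Legendre-Clebsch conditions, directly for the matrix that has to be inverted.

The tools are classical. The identity belongs to the theory of the accessory problem (see Bliss \cite{Bliss}), and evaluating the second variation on the kernel is the usual argument for nonsingular problems (see \emph{e.g.} Bonnans and Hermant \cite{BH}). The pointwise conditions are due to Goh \cite{GohB}, Kelley, Kopp and Moyer \cite{KKM} and Robbins \cite{Rob}. The idea of testing the linearized switching function against short variations comes from \cite{KKM,Rob}, and our rescaling and dimension count are in the spirit of Agrachev and Sachkov \cite[Chapter 20]{AS}. Our contribution is to show that these tools suffice for the whole theorem.

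The definition of the algorithm needs one clarification. Two expressions for the time derivative of the switching function occur in \cite{AM}. The complete one underlies the proof there, through the linearization (4.16) and Appendix B. A shortened one, without two terms that vanish on the extremal, is used in Section 3. They coincide if $f_1,\dots,f_m$ commute and do not depend on $u$, as in both examples of \cite{AM}. We prove the theorem for general systems \eqref{dyn} with the complete expression, and we show that it is false in general with the shortened one. The two extra terms involve $v$ and $\dot u$. For these we may insert the nominal values or, if the data have one more Lipschitz derivative, functions computed from the data.

We proceed as follows. Section \ref{s:problem} contains the problem and the assumptions. The controls are eliminated in Section \ref{s:feedback}, and the algorithm is described in Section \ref{s:shooting}. Section \ref{s:second} establishes the identity and the pointwise conditions, and Section \ref{s:conv} the main theorem. The counterexample is in Section \ref{s:example}. Two regularity lemmas are proved in the Appendix.

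\medskip
\textbf{Notations.} Subscripts denote partial derivatives and a dot denotes the time derivative. Costates and multipliers are rows, while $H_u$ and $H_v$ are treated as columns. The Lie bracket is $[g,h]:=h_xg-g_xh$. We write $M\succ0$ if $a^TMa>0$ for all $a\ne0$. A map is $C^{k,1}$ if its derivatives of order $k$ exist and are locally Lipschitz. Omitted arguments are those of the nominal extremal.

\section{The Problem and the Assumptions}\label{s:problem}

For $x\in W^{1,\infty}([0,T];\R^n)$, $u\in L^\infty([0,T];\R^l)$ and $v\in L^\infty([0,T];\R^m)$, consider
\begin{equation}\tag{OC}
\text{minimize }\phi(x(0),x(T))\quad\text{subject to \eqref{dyn} and }\eta(x(0),x(T))=0,
\end{equation}
where $\phi\colon\R^{2n}\to\R$ and $\eta\colon\R^{2n}\to\R^{d_\eta}$.

\begin{assumption}\label{A1}
The functions $f_0,\dots,f_m,\phi,\eta$ are $C^{2,1}$.
\end{assumption}

We collect state and costate in $z:=(x,p^T)\in\R^{2n}$. The pre-Hamiltonian, its vector field and the endpoint Lagrangian are
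\[
H(z,u,v):=p\,f(x,u,v),\qquad F:=(f,-H_x^T),\qquad \ell:=\phi+\beta\eta.
\]
We fix a feasible trajectory $\wh=(\xh,\uh,\vh)$ that satisfies the Pontryagin Maximum Principle with a multiplier $(\hat\beta,\hat p)$, that is,
\begin{equation}\tag{PMP}\label{PMP}
\dot{\zh}=F,\qquad H_u=0,\qquad H_v=0,\qquad (-\hat p(0),\hat p(T))=D\ell.
\end{equation}
Here and below, $D$ is the derivative with respect to $(x(0),x(T))$. The linearized state equation is
\begin{equation}\label{linx}
\dot{\xb}=f_x\xb+f_u\ub+f_v\vb,
\end{equation}
with bounded measurable $\ub,\vb$, and we set $\eb:=(\xb(0),\xb(T))$.

\begin{assumption}[Qualification]\label{A2}
The linear map $(\xb(0),\ub,\vb)\mapsto D\eta\,\eb$ defined by \eqref{linx} is onto.
\end{assumption}

\begin{assumption}\label{A3}
The control $\uh$ is $C^1$ and the control $\vh$ is continuous.
\end{assumption}

These are the three standing assumptions of \cite{AM}. They are in force throughout.

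\section{The Controls in Feedback Form}\label{s:feedback}

\subsection{The switching function}
The \emph{switching function} $H_v$ depends only on $(z,u)$. Along a solution of $\dot z=F$ its time derivative is $\Phi(z,u,v,\dot u)$, where $\Phi(z,u,v,u'):=H_{vz}F+H_{vu}u'$. In components,
\begin{equation}\label{Phi}
\Phi_i=p\,[f_0,f_i]+\sum_{j=1}^m v_j\,p\,[f_j,f_i]+p\,(f_i)_u\,u'.
\end{equation}
The shortened expression \cite[(3.4)]{AM} keeps only the first term. Along the extremal we define the continuous matrices
\[
G:=\Phi_v=H_{vz}F_v,\qquad L:=-H_{uu}^{-1}H_{uz},\qquad P:=\Phi_z+\Phi_uL,\qquad K:=PF_v,
\]
the last three when $H_{uu}$ is invertible. By \eqref{Phi}, $G$ is skew-symmetric. The matrix $K$ is $\partial\ddot H_v/\partial v$, once $\dot u$ has been eliminated through $\dot H_u=0$ (see \eqref{jac}). The \emph{Goh conditions} and the \emph{strengthened generalized Legendre-Clebsch condition} read
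\begin{gather}
H_{vu}=0,\qquad G=0\qquad\text{on }[0,T],\tag{G}\label{G}\\
H_{uu}\succ0,\qquad -K\succ0\qquad\text{on }[0,T].\tag{SLC}\label{SLC}
\end{gather}
We suppose that they hold while we set up the algorithm. In Proposition \ref{pointwise} they will be deduced from coercivity.

\subsection{Elimination of the controls}
As in \cite[Section 3.2]{AM}, one obtains $u$ from $H_u=0$, substitutes it in $\dot H_v$, and chooses $v$ so that the result stays constant. Only the first order behavior of these functions near the extremal matters. Call $g(t,z)$ \emph{regular} if $g$ and $g_z$ are Lipschitz on some tube $\{t\in[0,T],\ |z-\zh(t)|<r\}$.

\begin{definition}\label{pair}
A \emph{feedback pair} consists of regular functions $U$ and $\Psi$ such that, at every point $(t,\zh(t))$,
\[
U=\uh(t),\qquad U_z=L,\qquad \Psi=0,\qquad \Psi_z=P.
\]
In other words, $U$ solves $H_u=0$ and $\Psi$ represents $\dot H_v$, both to first order.
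\end{definition}

The next lemma is an application of the Implicit Function Theorem, carried out in the Appendix.

\begin{lemma}\label{exist}
Under \eqref{G} and \eqref{SLC}, a feedback pair is defined by
\begin{equation}\label{canon}
H_u(z,U,\vh(t))=0,\qquad \Psi=\Phi(z,U,\vh(t),\dot{\uh}(t)),
\end{equation}
with $U$ near $\uh(t)$. If the $f_i$ are $C^{3,1}$, there is also a feedback pair defined by equations that involve only the data, the extremal serving only to select a branch of their solutions.
\end{lemma}

Given a feedback pair, we define $V(t,z)$ by
\begin{equation}\label{V}
\Psi_t+\Psi_zF(z,U,V)=0,
\end{equation}
which is the equation $\ddot H_v=0$. It is affine in $V$, and its matrix $\Psi_zF_v$ equals $K$ on the extremal. Hence it has a unique solution on a thin tube. This solution is bounded, measurable in $t$ and Lipschitz in $z$ (the Appendix gives the meaning and properties of $\Psi_t$). By construction, $\Psi$ is constant along the solutions of
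\begin{equation}\label{closed}
\dot z=F\big(z,U(t,z),V(t,z)\big),\qquad z(0)=z_0.
\end{equation}
Differentiating $\Psi(t,\zh(t))=0$ gives $V(t,\zh(t))=\vh(t)$ a.e., so $\zh$ is one of these solutions.

\begin{remark}
If $f_1,\dots,f_m$ commute and do not depend on $u$, then $\vh$ and $\dot{\uh}$ disappear from \eqref{canon}. In this case $\Psi_i=p\,[f_0,f_i]$, equation \eqref{V} is \cite[(3.15)]{AM}, and $(U,V)$ is exactly the feedback written there.
\end{remark}

\section{The Shooting Algorithm}\label{s:shooting}

\subsection{The shooting function}
For $\nu=(z_0,\beta)$ near $\hat\nu:=(\zh(0),\hat\beta)$, let $z$ solve \eqref{closed} and set
\begin{equation}\label{S}
\cals(\nu):=\begin{pmatrix}
\eta(x(0),x(T))\\
(-p(0),p(T))-D\ell(x(0),x(T),\beta)\\
H_v\big(z(T),U(T,z(T))\big)\\
\Psi(0,z_0)
\end{pmatrix}.
\end{equation}
This is \cite[(4.1)]{AM} with $\Psi$ standing for $\dot H_v$, up to a sign that does not affect the iteration. By \eqref{PMP}, $\cals(\hat\nu)=0$. The \emph{shooting algorithm} is the Gauss-Newton iteration
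\begin{equation}\label{GN}
\nu_{k+1}=\nu_k-\cals'(\nu_k)^+\cals(\nu_k),\qquad J^+:=(J^TJ)^{-1}J^T.
\end{equation}

\subsection{The derivative of the shooting function}
A \emph{variation} is a triple $(\zb,\ub,\vb)$, with $\ub,\vb$ bounded and measurable, that solves $\dot{\zb}=F_z\zb+F_u\ub+F_v\vb$. Equivalently, it satisfies \eqref{linx} and
\begin{equation}\label{linp}
-\dot{\pb}=\pb f_x+\xb^TH_{xx}+\ub^TH_{ux}+\vb^TH_{vx}.
\end{equation}
For any variation we put
\begin{equation}\label{Lin}
\begin{aligned}
\Lin H_u&:=f_u^T\pb^T+H_{ux}\xb+H_{uu}\ub+H_{uv}\vb=H_{uz}\zb+H_{uu}\ub+H_{uv}\vb,\\
\Lin H_v&:=f_v^T\pb^T+H_{vx}\xb+H_{vu}\ub=H_{vz}\zb+H_{vu}\ub.
\end{aligned}
\end{equation}
Linearization commutes with time differentiation (cf. \cite[Lemma 4.3]{ABM}). We need this fact in the following form, which does not require $G=0$ or any condition on $K$.

\begin{lemma}\label{commute}
Suppose only that $H_{uu}$ is invertible and $H_{vu}=0$ on $[0,T]$. Then every variation with $\ub=L\zb$ satisfies
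\[
\Lin H_u=0,\qquad \frac{\dd}{\dd t}\Lin H_v=P\zb+G\vb.
\]
\end{lemma}

\begin{proof}
The first equality is the definition of $L$. Since the second derivatives of $H_v$ are symmetric, along the extremal we have $\Phi_z=\frac{\dd}{\dd t}H_{vz}+H_{vz}F_z$ and $\Phi_u=\frac{\dd}{\dd t}H_{vu}+H_{vz}F_u=H_{vz}F_u$. Therefore $\frac{\dd}{\dd t}(H_{vz}\zb)=\Phi_z\zb+\Phi_u\ub+G\vb$.
\end{proof}

\begin{lemma}\label{flow}
Assume \eqref{G} and \eqref{SLC}, and fix a feedback pair. The map $z_0\mapsto z(T)$ given by \eqref{closed} is $C^{1,1}$ near $\zh(0)$. Its derivative at $\zh(0)$ sends $\zb_0$ to $\zb(T)$, where $(\zb,\ub,\vb)$ is a variation with $\zb(0)=\zb_0$, $\ub=L\zb$ and $P\zb$ constant.
\end{lemma}

When $V$ is $C^{1,1}$, this is the usual theorem on dependence on initial data, together with the conservation of $\Psi$. Assumption \ref{A1} only makes $V$ Lipschitz in $z$, so we include a proof in the Appendix.

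\begin{proposition}\label{kernel}
Under the hypotheses of Lemma \ref{flow}, $\cals$ is $C^{1,1}$ near $\hat\nu$. If $\cals'(\hat\nu)(\zb_0,\bar\beta)=0$, then some variation with $\zb(0)=\zb_0$ satisfies
\begin{equation}\tag{LS}\label{LS}
\begin{gathered}
\Lin H_u=0,\qquad \Lin H_v=0\qquad\text{on }[0,T],\\
D\eta\,\eb=0,\qquad (-\pb(0),\pb(T))=\eb^TD^2\ell+\bar\beta D\eta.
\end{gathered}
\end{equation}
\end{proposition}

\begin{proof}
By Lemma \ref{flow}, $\cals$ is a composition of $C^{1,1}$ maps. Take the variation given by that lemma. The first two blocks of \eqref{S} yield the second line of \eqref{LS}. By Lemma \ref{commute}, $\Lin H_u=0$ and $\Lin H_v$ has the constant derivative $P\zb$. The fourth block says that this constant is zero, and the third that $\Lin H_v$ vanishes at $T$.
\end{proof}

\section{Second Order Conditions}\label{s:second}

In this section \eqref{G} and \eqref{SLC} are not assumed.

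\subsection{The second variation}
For $\wb=(\xb,\ub,\vb)$, the second variation of the Lagrangian is
\begin{multline*}
\Omega(\wb):=\eb^TD^2\ell\,\eb+\int_0^T\big(\xb^TH_{xx}\xb+\ub^TH_{uu}\ub\\
+2\ub^TH_{ux}\xb+2\vb^TH_{vx}\xb+2\vb^TH_{vu}\ub\big)\,\dd t.
\end{multline*}
The \emph{critical cone} $\mathcal C$ consists of the solutions $\wb$ of \eqref{linx} with $D\eta\,\eb=0$. Let $\yb(t):=\int_0^t\vb\,\dd s$. The \emph{coercivity condition} asks that, for some $\rho>0$,
\begin{equation}\label{coer}
\Omega(\wb)\ge\rho\Big(|\xb(0)|^2+|\yb(T)|^2+\int_0^T\big(|\ub|^2+|\yb|^2\big)\dd t\Big)\quad\text{for all }\wb\in\mathcal C.
\end{equation}

\begin{remark}
In \cite[(5.23)]{AM} this inequality is imposed on a form $\Omega_{\mathcal P_2}$. That form is defined by writing $\Omega$ in Goh's variables $(\xb-f_v\yb,\ub,\yb,\yb(T))$, for a multiplier satisfying \eqref{G}, and extending it by continuity (see also \cite[(49)]{A18}). Restricted to the directions that come from $\mathcal C$, their hypothesis is \eqref{coer}. Thus we assume no more than they do.
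\end{remark}

\begin{lemma}\label{identity}
Every variation satisfies
\begin{equation}\label{green}
\Omega(\wb)=\eb^TD^2\ell\,\eb-\big[\pb\,\xb\big]_0^T+\int_0^T\big(\ub^T\Lin H_u+\vb^T\Lin H_v\big)\dd t.
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{linx} and \eqref{linp},
\[
\frac{\dd}{\dd t}(\pb\,\xb)=\pb\,(f_u\ub+f_v\vb)-\big(\xb^TH_{xx}+\ub^TH_{ux}+\vb^TH_{vx}\big)\xb.
\]
Subtracting this from $\ub^T\Lin H_u+\vb^T\Lin H_v$ leaves the integrand of $\Omega$.
\end{proof}

\subsection{The pointwise conditions}
A variation with $\zb(0)=\zb(T)=0$ has $\wb\in\mathcal C$ and no boundary terms in \eqref{green}. For such variations, \eqref{coer} gives
\begin{equation}\label{test}
\int_0^T\big(\ub^T\Lin H_u+\vb^T\Lin H_v\big)\dd t\ge\rho\int_0^T\big(|\ub|^2+|\yb|^2\big)\dd t.
\end{equation}
A dimension count provides enough of them.

\begin{lemma}\label{bump}
Let $\dot{\zb}=A\zb+B\bar c$, $\zb(0)=0$, be a linear control system in $\R^{2n}$ with continuous coefficients on $[0,T]$. Let $t_0\in(0,T)$, and let $E$ be a $(2n+1)$-dimensional space of continuous controls on $[0,1]$. Along some sequence $\eps\downarrow0$ there are $c_\eps\in E$, converging to some $c\in E\setminus\{0\}$, with the following property. For the control
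\[
\bar c(t_0+\eps s):=\eps^{-1}c_\eps(s)\quad\text{for }s\in[0,1],\qquad \bar c:=0\quad\text{elsewhere},
\]
the state $\zb$ vanishes outside $[t_0,t_0+\eps]$, and $\zb(t_0+\eps s)\to B(t_0)\int_0^sc$ uniformly on $[0,1]$.
\end{lemma}

\begin{proof}
The function $Z(s):=\zb(t_0+\eps s)$ solves
\[
Z'=\eps A(t_0+\eps s)Z+B(t_0+\eps s)c_\eps,\qquad Z(0)=0.
\]
The linear map $c_\eps\mapsto Z(1)$ from $E$ to $\R^{2n}$ has a nontrivial kernel. Choose $c_\eps$ of unit sup norm in this kernel, and pass to a convergent subsequence. Gronwall's lemma gives the limit of $Z$.
\end{proof}

\begin{proposition}\label{pointwise}
The coercivity condition \eqref{coer} implies \eqref{G} and \eqref{SLC}.
\end{proposition}

\begin{proof}
Fix a $(2n+1)$-dimensional space $\mathcal D\subset C_c^\infty(0,1)$. Each relation below is obtained at an arbitrary $t_0\in(0,T)$, and so holds on $[0,T]$ by continuity. In each step, $\theta\in\mathcal D\setminus\{0\}$ is the function that corresponds to the limit $c$.

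\emph{Step 1.} For $(a,b)\in\R^l\times\R^m$ nonzero, apply Lemma \ref{bump} with $A=F_z$, $B=(F_u,F_v)$, $\bar c=(\ub,\vb)$ and $E=(a,b)\mathcal D$. Multiply \eqref{test} by $\eps$ and let $\eps\to0$. As $\zb$ stays bounded, the terms that contain it disappear. After division by $\int_0^1\theta^2$ we get
\[
a^TH_{uu}a+2b^TH_{vu}a\ge\rho|a|^2.
\]
Since $a$ and $b$ are arbitrary, $H_{vu}=0$ and $H_{uu}\succ0$.

\emph{Step 2.} For $a,b\in\R^m$ with $a\neq0$, apply Lemma \ref{bump} with $A=F_z+F_uL$, $B=F_v$, $\bar c=\vb$ and
\[
E=\{\varphi':\ \varphi=a\theta+b\theta',\ \theta\in\mathcal D\}.
\]
This space has dimension $2n+1$ because $\int_0^1\theta\varphi=a\int_0^1\theta^2$. Setting $\ub:=L\zb$ gives a variation for which $\yb(t_0+\eps s)=\varphi_\eps(s)\to\varphi(s)$, and $\yb=0$ outside $[t_0,t_0+\eps]$. By Lemma \ref{commute} and an integration by parts, \eqref{test} yields
\begin{equation}\label{test2}
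-\int_0^T\yb^T\big(G\vb+P\zb\big)\dd t\ge\rho\int_0^T|\yb|^2\dd t.
\end{equation}
All terms except the one with $G$ are $O(\eps)$. Since $G$ is skew-symmetric, in the limit
\[
0\le-\int_0^1\varphi^TG(t_0)\varphi'\,\dd s=2\,a^TG(t_0)b\int_0^1(\theta')^2\,\dd s.
\]
Thus $a^TGb\ge0$ for all $a,b$, which forces $G=0$.

\emph{Step 3.} Take $b=0$ in Step 2, and divide \eqref{test2}, where now $G=0$, by $\eps$. Since $\yb(t_0+\eps s)\to a\theta(s)$ and $\zb(t_0+\eps s)\to F_v(t_0)a\theta(s)$, we obtain $-a^TPF_va\ge\rho|a|^2$. Hence $-K\succ0$.
\end{proof}

\section{Convergence of the Algorithm}\label{s:conv}

We can now prove the main result.

\begin{theorem}\label{main}
Let $\wh$ be a feasible trajectory that satisfies \eqref{PMP}. Suppose that Assumptions \ref{A1}--\ref{A3} and the coercivity condition \eqref{coer} hold. Then \eqref{G} and \eqref{SLC} hold, and a feedback pair in the sense of Definition \ref{pair} exists. For every feedback pair, $\cals'(\hat\nu)$ is injective and the shooting algorithm \eqref{GN} converges locally quadratically to $\hat\nu$.
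\end{theorem}

\begin{proof}
The first assertions are Proposition \ref{pointwise} and Lemma \ref{exist}.

Let $(\zb_0,\bar\beta)$ be in the kernel of $\cals'(\hat\nu)$, and take the solution of \eqref{LS} given by Proposition \ref{kernel}. Then $\wb\in\mathcal C$. Multiplying the last equation of \eqref{LS} by $\eb$ gives $[\pb\,\xb]_0^T=\eb^TD^2\ell\,\eb$, so \eqref{green} reduces to
\[
\Omega(\wb)=0.
\]
By \eqref{coer}, $\xb(0)$, $\ub$ and $\yb$ vanish. Hence so do $\vb$ and $\xb$.

What remains of \eqref{linp} and \eqref{LS} is
\[
-\dot{\pb}=\pb f_x,\qquad \pb f_u=0,\qquad \pb f_v=0,\qquad(-\pb(0),\pb(T))=\bar\beta D\eta.
\]
For any solution $(\tilde x,\tilde u,\tilde v)$ of \eqref{linx}, the product $\pb\,\tilde x$ is then constant, and so $\bar\beta D\eta\,(\tilde x(0),\tilde x(T))=0$. Assumption \ref{A2} gives $\bar\beta=0$, and then $\pb(0)=0$. Thus $\cals'(\hat\nu)$ is injective.

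Near $\hat\nu$, therefore, $\cals'(\nu)^+$ is a bounded left inverse of $\cals'(\nu)$. Since $\cals(\hat\nu)=0$ and $\cals'$ is Lipschitz,
\[
\nu_{k+1}-\hat\nu=\cals'(\nu_k)^+\big(\cals(\hat\nu)-\cals(\nu_k)-\cals'(\nu_k)(\hat\nu-\nu_k)\big)=O\big(|\nu_k-\hat\nu|^2\big).
\]
For $\nu_0$ close enough to $\hat\nu$, all iterates are thus defined and converge quadratically.
\end{proof}

\begin{remark}
The feedback enters the argument only through $\cals(\hat\nu)=0$ and the conclusions of Proposition \ref{kernel}. These are the properties of $\cals$ on which the proof of \cite[Theorem 6.3]{AM} also rests. Our argument therefore applies unchanged to any other way of eliminating the controls for which they hold.
\end{remark}

\section{An Example}\label{s:example}

We show that Theorem \ref{main} fails if the last two terms of \eqref{Phi} are simply dropped. Let $T=1$ and $b(t):=40t(1-t)^2$, so that
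\[
b(0)=b(1)=b'(1)=0,\qquad \int_0^1t\,(b(t)-t)\,\dd t=1.
\]
Let $a$ be a primitive of $t-b(t)$ and put $c:=\int_0^1(b')^2\dd t$. Consider
\[
\begin{array}{cl}
\text{minimize}&x_4(1)+\tfrac12x_1(1)^2+\tfrac12x_2(1)^2+\tfrac c4x_2(1)^4\\[2pt]
\text{subject to}&\dot x_1=v,\qquad \dot x_2=0,\qquad \dot x_3=1,\\[2pt]
&\dot x_4=\tfrac12(x_1-x_2x_3)^2+\tfrac12(u-a(x_3))^2+v\,x_2\,(u-a(x_3)),\\[2pt]
&x_1(0)=x_3(0)=x_4(0)=0.
\end{array}
\]
The trajectory $\xh=(0,0,t,0)$, $\uh=a$, $\vh=0$ satisfies \eqref{PMP} with $\hat p=(0,0,0,1)$, and Assumptions \ref{A1}--\ref{A3} hold. On $\mathcal C$ we have $\xb_1=\yb$ and $\xb_3=0$, while $\xb_2$ is constant, and
\[
\Omega(\wb)=\yb(1)^2+\xb_2^2+\int_0^1\big((\yb-t\xb_2)^2+\ub^2\big)\dd t.
\]
Since $\yb^2\le2(\yb-t\xb_2)^2+2t^2\xb_2^2$, condition \eqref{coer} holds with $\rho=1/2$.

The shortened expression for $\dot H_v$ is $p\,[f_0,f_1]=p_4\,(b(x_3)x_2-x_1)$. Setting its time derivative and $H_u$ equal to zero, as in \cite[Section 3]{AM}, gives
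\[
v=b'(x_3)x_2,\qquad u=a(x_3)-b'(x_3)x_2^2.
\]
With this feedback and $s\in\R$, solve the state equation from $x(0)=(0,s,0,0)$ and the costate equation backwards from $p(1)=(0,s+cs^3,0,1)$. We find
\[
x_1=b(t)s,\qquad x_2=s,\qquad p_4=1,\qquad \dot p_2=t\,(b(t)-t)\,s+b'(t)^2s^3.
\]
Hence $x_1(1)=0$ and $p_2(0)=0$, and the transversality conditions hold with $\beta=-(p_1,p_3,p_4)(0)$. Moreover $H_v=-b'(1)s^3=0$ at $t=1$, and $p\,[f_0,f_1]=0$ at $t=0$.

The shooting function built from the shortened expression thus vanishes on a smooth curve $s\mapsto\nu(s)$ through $\hat\nu$. Its derivative annihilates the tangent $\nu'(s)\neq0$. So $\hat\nu$ is not an isolated zero, and the step \eqref{GN} is undefined at points arbitrarily close to it.

The complete expression is $\Phi=p_4\big(x_2x_3-x_1+x_2(u'-a'(x_3))\big)$. It admits the feedback pair $U=a(x_3)$, $\Psi=p_4(x_2x_3-x_1)$, which gives $V=x_2$. For this feedback, Theorem \ref{main} guarantees local quadratic convergence.

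\section{Conclusion}

Under Assumptions \ref{A1}--\ref{A3} and coercivity, both the elimination of the controls and the convergence of shooting follow from identity \eqref{green}. There is no need to transform the second variation, or to know that the extremal is a minimum. It does matter that $\dot H_v$ be represented correctly to first order, since terms that vanish on the extremal can still contribute to the derivative of the shooting function.

\appendix
\section{Proofs of the Regularity Lemmas}

For a regular function $g$, we let $g_t(t,z)$ be the componentwise upper limit of $k\,(g(t+1/k,z)-g(t,z))$ as the integer $k$ tends to infinity. These quotients are bounded and Lipschitz in $z$, uniformly in $k$ and $t$, because $g$ and $g_z$ are Lipschitz in $t$. Hence $g_t$ is measurable, bounded and Lipschitz in $z$. Since $g_z$ is continuous, the chain rule $\frac{\dd}{\dd t}g(t,z(t))=g_t+g_z\dot z$ holds wherever $z(\cdot)$ and $g(\cdot,z(\cdot))$ are both differentiable, and so a.e. along any Lipschitz curve.

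\subsection{Proof of Lemma \ref{exist}}
Write $\zeta:=(z,u)$ and $q:=(v,u')$, with nominal values $\hat\zeta$ and $\hat q=(\vh,\dot{\uh})$. The functions $Y:=(F,u')$ and $\Theta:=(H_u,\Phi)$ are affine in $q$. Along the extremal, $\Theta=0$ by \eqref{PMP} and $\Theta_q=0$ by \eqref{G}. So $\Theta(\hat\zeta(t),q)=0$ for all $t$ and $q$, and differentiation in $t$ gives
\[
\Theta_\zeta(\hat\zeta,q)\,Y(\hat\zeta,\hat q)=0\qquad\text{for all }q.
\]
Put $\Lambda(\zeta,q):=\Theta_\zeta(\zeta,q)Y(\zeta,q)$, which is $(\dot H_u,\ddot H_v)$ without the term $\Theta_q\dot q$. By the last display, along the extremal we have $\Lambda=0$ and
\begin{equation}\label{jac}
\Lambda_q=\Theta_\zeta Y_q=\begin{pmatrix}H_{uz}F_v&H_{uu}\\ \Phi_zF_v&\Phi_u\end{pmatrix}.
\end{equation}
The Schur complement of $H_{uu}$ in this matrix is $K$, so $\Lambda_q$ is invertible by \eqref{SLC}.

Now $\Lambda$ is polynomial in $q$ with coefficients locally Lipschitz in $\zeta$, and a nondegenerate root depends smoothly on the coefficients. For $\zeta$ near $\hat\zeta(t)$, the equation $\Lambda=0$ thus has a unique root $Q(t,\zeta)$ near $\hat q(t)$. It is Lipschitz in $\zeta$ and, as $\hat q$ is continuous, locally independent of $t$. In particular $\hat q(t)=Q(t,\hat\zeta(t))$ is Lipschitz.

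Equations \eqref{canon} read $\Theta(z,U,\hat q(t))=(0,\Psi)$. Here $\Theta$ is $C^{1,1}$, $H_{uu}$ is invertible and $\hat q$ is Lipschitz. By the Implicit Function Theorem and compactness, they define regular functions $U,\Psi$ on a tube, with $U_z=L$ and $\Psi_z=P$ on the extremal.

If the $f_i$ are $C^{3,1}$, then $Q$ is $C^{1,1}$, and we may use $\Theta(z,U,Q(t,z,U))=(0,\Psi)$ instead. The first derivatives on the extremal are unchanged, because $\Theta_q=0$ there. \qed

\subsection{Proof of Lemma \ref{flow}}
Let $g(t,z,v):=F(z,U(t,z),v)$. For $z_0$ near $\zh(0)$, Gronwall's lemma shows that the solution $z$ of \eqref{closed} and its control $v:=V(\cdot,z)$ exist on $[0,T]$ and are Lipschitz functions of $z_0$ in the $L^\infty$ norm. The same dependence holds for
\[
A:=g_z,\qquad B:=g_v,\qquad C:=\Psi_z,
\]
evaluated along $(z,v)$. It also holds for $\dot B$, by the chain rule above, since $g_v$ is a regular function of $(t,z)$. The matrix $CB$ is uniformly close to $K$, hence invertible.

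Let $(z+\delta z,v+\delta v)$ correspond to $z_0+\delta_0$. As $\Psi$ is constant along both solutions, Taylor's formula gives
\begin{equation}\label{diff}
\frac{\dd}{\dd t}\delta z=A\,\delta z+B\,\delta v+r_1,\qquad C\,\delta z=C(0)\delta_0+r_2,
\end{equation}
with $r_1,r_2=O(|\delta_0|^2)$ uniformly in $t$. In Goh's variables $y:=\int_0^t\delta v\,\dd s$ and $\xi:=\delta z-By$, this becomes
\[
\dot\xi=A\xi+(AB-\dot B)y+r_1,\qquad y=(CB)^{-1}\big(C(0)\delta_0-C\xi+r_2\big),
\]
with $\xi(0)=\delta_0$. Substituting $y$ leaves a linear differential equation for $\xi$. Let $M(z_0)\delta_0$ be the value of $(\xi+By)(T)$ that it produces when $r_1=r_2=0$. Then $\delta z(T)=M(z_0)\delta_0+O(|\delta_0|^2)$, so $M(z_0)$ is the derivative of $z_0\mapsto z(T)$. It is Lipschitz in $z_0$ because all the coefficients are.

At $z_0=\zh(0)$ we have $A=F_z+F_uL$, $B=F_v$ and $C=P$. In particular, $P$ is Lipschitz. Solve $\dot{\zb}=A\zb+B\vb$, $\zb(0)=\zb_0$, with $\vb:=-K^{-1}(\dot P+PA)\zb$, and put $\ub:=L\zb$. This is a variation along which $P\zb$ is constant. It satisfies \eqref{diff} with $r_1=r_2=0$, and therefore $\zb(T)=M(\zh(0))\zb_0$. \qed

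\end{document}
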